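# Density of convex intersections under a divergence constraint

Claude

*Autonomous unpublished manuscript*

We study convex sets of vector fields in $\mathbb R^N$, $N\ge2$, defined by a pointwise bound in an arbitrary norm together with a prescribed divergence. Let $1<p<\infty$. We show that a measurable field with divergence in $L^p$, bounded by an obstacle $\alpha\in W^{1,p}(\mathbb R^N)$, has the same divergence as a $W^{1,p}$ field bounded by $(1+\varepsilon)\alpha$, for every $\varepsilon>0$. The constant in the accompanying gradient estimate is independent of $\alpha$, which may be discontinuous and may vanish. The choice $\varepsilon=0$ is impossible in general. We deduce that if a solenoidal field vanishes outside a set of finite measure and is the $W^{1,p}$-limit of fields $\varphi_n$, then it is also the limit of solenoidal fields whose norm is pointwise at most that of $\varphi_n$. On open sets of finite measure, with zero boundary values and arbitrary measurable obstacles, density of smooth feasible fields and Mosco convergence therefore both survive the addition of incompressibility. For finite continuous obstacles, we obtain a duality formula without a Slater condition.

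## 1. Introduction

A pointwise bound on a vector field is often accompanied by a balance law. Fluxes and antiplane stresses have a prescribed divergence, and the velocity of an incompressible fluid is solenoidal. Hintermüller, Rautenberg & Rösel [1] showed that the stability of many regularizations and discretizations of a problem posed on a convex set $K$ depends on whether $K\cap Y$ is dense in $K$, where $Y$ is a space of regular functions. If $S$ denotes the space of solenoidal fields, their theory leads to the question of whether

$$\overline{K\cap Y\cap S}=\overline{K\cap Y}\cap S, \tag{1.1}$$

and to the corresponding question for Mosco limits. Closures and limits do not commute with intersections in general. The usual remedy is an interior point, but for $p\le N$ a bounded obstacle defines a set with empty interior in $W^{1,p}$.

In the absence of a prescribed divergence, density is known for positive continuous obstacles [1,2] and for several discontinuous classes [1]. Continuous obstacles with zeros are treated in [3], and moving obstacles in [4]. Density can fail for Sobolev obstacles [1, theorem 4.2]. Among the tools of these works, mollification followed by scaling needs a positive continuous obstacle, and truncation changes the divergence. For Navier–Stokes flows with a vanishing velocity bound, Gokieli *et al.* [5] restrict the test fields to those supported where the bound is positive. Even without any bound, (1.1) is the question on solenoidal spaces studied by Heywood [6]; see [7, §III.4] for regular domains and [8,9] for classes of rough planar sets.

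One can correct the divergence by Bogovskiĭ's operator [10] or by its weighted versions on general domains [11], but these do not respect a given obstacle. The closest earlier result with pointwise control is due to Bourgain & Brezis [12]: every $g\in L^N$ of mean zero on the torus is the divergence of a field in $L^\infty\cap W^{1,N}$, with norm at most $C\|g\|_N$. For constrained problems, the bound has to be a given function, possibly with zeros, and a fixed factor $C$ cannot be afforded.

In §2, we state two results that meet these requirements. Theorem 2.1 replaces a measurable field below a Sobolev obstacle by a Sobolev field with the same divergence, losing only a factor $1+\varepsilon$. Theorem 2.3 approximates solenoidal fields on sets of finite measure with no loss in the bound. In §3, we construct a partition of unity adapted to a Sobolev obstacle, and in §4 we prove theorem 2.1. Theorem 2.3 and the identity (1.1) are proved in §5. Applications to Mosco convergence and duality follow in §6.

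Several ideas are borrowed. Iterating approximate solutions, and using cut-offs that favour one direction, come from [12,13]. Decomposing a divergence into local pieces and transporting mass along curves are used in [11]. Our weights come from the iteration of Rubio de Francia [14].

## 2. Motivation

Throughout, $N\ge2$ and $1<p<\infty$. We write $|\cdot|$ for the Euclidean norm. Constraints refer to an arbitrary norm $|\cdot|_\circ$ on $\mathbb R^N$, with dual norm $|\cdot|_*$. Constants $C$ depend only on $N$, $p$ and $|\cdot|_\circ$, and further dependence is shown by subscripts. Function spaces without a domain refer to $\mathbb R^N$, and elements of $W_0^{1,p}(\Omega)$ are extended by zero.

Balls are closed, $tB$ is the concentric dilate of $B$, and $\operatorname{av}_E$ is the mean over $E$. We fix a standard non-negative even mollifier $\omega_s$ supported in $B(0,s)$.

### (a) Feasible fields with prescribed divergence

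Convex duality usually produces feasible fields that are only measurable. If the obstacle is a Sobolev function, the counterexample in [1, §4a] shows that continuous feasible fields may be too few to approximate them. Nevertheless, Sobolev regularity costs arbitrarily little.

**Theorem 2.1 (Sobolev solutions below an obstacle).** *Let $0\le\alpha\in W^{1,p}$, and let $z$ be a measurable field with $|z|_\circ\le\alpha$ a.e. and $\operatorname{div}z\in L^p$. For every $\varepsilon>0$, there exists $w\in(W^{1,p})^N$ such that*

$$\operatorname{div}w=\operatorname{div}z,\qquad |w|_\circ\le(1+\varepsilon)\alpha\ \text{ a.e.},\qquad \|\nabla w\|_p\le C_\varepsilon\big(\|\nabla\alpha\|_p+\|\operatorname{div}z\|_p\big).$$

A $W^{1,p}$ function dominated in modulus by an element of $W_0^{1,p}(\Omega)$ belongs to $W_0^{1,p}(\Omega)$ [15, lemma 1.25]. Hence $w$ inherits zero boundary values from $\alpha$ on any open set.

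**Remark 2.2 (Sharpness).** The theorem fails for $\varepsilon=0$. Let $|\cdot|_\circ$ be the maximum norm, let $0\le\alpha\in C_c^\infty$ with $\alpha(0)>0$, and put $z=\alpha\,(\operatorname{sgn}x_2,\operatorname{sgn}x_1,0,\dots,0)$. Then $\operatorname{div}z$ is bounded. If $|w|_\circ\le\alpha$ and $\operatorname{div}w=\operatorname{div}z$, testing with $x_1x_2$ gives

$$\int(w_1x_2+w_2x_1)=\int\alpha\,(|x_2|+|x_1|).$$

This forces $w_1=\alpha\operatorname{sgn}x_2$, which is not a Sobolev function.

### (b) Solenoidal fields with a velocity bound

Recovery sequences have to be exactly feasible. The second result provides them.

**Theorem 2.3 (Solenoidal approximation from below).** *Let $v\in(W^{1,p})^N$ be solenoidal, and assume that $\{v\neq0\}$ has finite measure. Let $0\le\gamma_n\to0$ in $W^{1,p}$ and $0\le\eta_n\to0$ in $\mathbb R$. Then there are solenoidal fields $v_n\to v$ in $(W^{1,p})^N$ with*

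$$|v_n|_\circ\le(|v|_\circ-\gamma_n-\eta_n)^+\quad\text{a.e.} \tag{2.1}$$

In particular, if $\varphi_n\to v$ in $(W^{1,p})^N$, the choice $\gamma_n=|\varphi_n-v|_\circ$ yields

$$|v_n|_\circ\le\big(\min\{|v|_\circ,|\varphi_n|_\circ\}-\eta_n\big)^+. \tag{2.2}$$

The assumption of finite measure cannot simply be dropped. In Heywood's three-dimensional aperture domain [6], some solenoidal $H_0^1$ fields carry a flux through the aperture, whereas compactly supported ones do not.

## 3. Localization for Sobolev obstacles

### (a) Weights and potentials

Put $q=(1+p)/2$ and $q'=q/(q-1)$. Let $\mathcal Mh(x)$ be the supremum of $(\operatorname{av}_Q|h|^q)^{1/q}$ over all axis-parallel boxes $Q$ containing $x$. Since $p/q>1$, the strong maximal theorem [16] shows that $\mathcal M$ is bounded on $L^p$, say with norm $A\ge1$. For $h\ge0$, set

$$\mathcal Rh=\sum_{k\ge0}(2A)^{-k}\mathcal M^kh.$$

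Then $h\le\mathcal Rh$ and $\mathcal M\mathcal Rh\le2A\,\mathcal Rh$. The map $\mathcal R$ is monotone and sublinear, commutes with translations, and has norm at most $2$ on $L^p$ and on $L^\infty$. It is therefore continuous on $L^p$ and preserves bounded Lipschitz functions.

We call $f\in L^p$ a *weight* if it is positive, bounded and Lipschitz, and

$$(\operatorname{av}_Qf^q)^{1/q}\le2A\min_Qf\quad\text{for all axis-parallel boxes }Q. \tag{3.1}$$

Thus $\mathcal Rh$ is a weight whenever $0\le h\not\equiv0$ is Lipschitz with compact support. Given a weight, define

$$m(x,s)=\min_{B(x,s)}f,\qquad u(x,r)=\int_0^rm(x,s)\,ds.$$

The *potential* $u$ is continuous, and it is strictly increasing and concave in $r$. Moreover,

$$r\,m(x,r)\le u(x,r)\le rf(x),\qquad m(y,s+|x-y|)\le m(x,s). \tag{3.2}$$

**Lemma 3.1.** *Let $f$ be a weight.*

(i) *We have $|u(x,r)-u(y,r)|\le\int_{[x,y]}f\,d\mathcal H^1$. In particular, $|\nabla u(\cdot,r)|\le f$ a.e.*

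(ii) *For $\kappa\in\{1,q\}$,*
$$\operatorname{av}_{B(x,r)}f^\kappa\le Cm(x,r)^\kappa,\qquad\int_{B(x,r)}f(y)^\kappa|x-y|^{\kappa-N}dy\le Cu(x,r)^\kappa.$$

(iii) *If $\phi$ is Lipschitz and $|\nabla\phi|\le f$, then $\operatorname{av}_{B(x,r)}|\phi-\phi(x)|\le Cu(x,r)$.*

(iv) *For $\lambda\ge1$ and $1\le i\le N$, there is a continuous function $V_i(x,r)$, Lipschitz in $x$, with*
$$u\le V_i\le C\lambda^{1/q}rf,\qquad|\nabla_xV_i|\le C\lambda^{1/q}f,\qquad|\partial_{x_i}V_i|\le C\lambda^{-1/q'}f.$$

*Proof.* (i) With $h=|x-y|$, (3.2) gives

$$u(y,r)\ge\int_0^rm(x,s+h)\,ds\ge u(x,r)-hf(x).$$

Subdivide the segment and use the continuity of $f$.

(ii) The first bound follows from (3.1) for the circumscribed cube. Since $t^{\kappa-N}\le C\int_t^{2t}s^{\kappa-N-1}ds$, the integral in the second is at most $C\int_0^{2r}s^{\kappa-1}m(x,s)^\kappa ds$. By (3.2) and concavity, this is at most $Cu(x,2r)^\kappa\le Cu(x,r)^\kappa$.

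(iii) The mean is at most $C\int_{B(x,r)}|\nabla\phi(y)|\,|x-y|^{1-N}dy$, so (ii) applies.

(iv) Define $m_i$ and $u_i$ like $m$ and $u$, using balls for the norm $\max\{|x_i|/\lambda,\max_{j\ne i}|x_j|\}$. These balls are boxes, and $B(x,s)$ fills a fraction $1/(C\lambda)$ of the box of radius $s$ centred at $x$. Hence (3.1) gives $m\le C\lambda^{1/q}m_i$. The argument for (i) gives $|\nabla u_i|\le f$ and $|\partial_iu_i|\le f/\lambda$. Take $V_i=C\lambda^{1/q}u_i$. ∎

### (b) Admissible segments

For a constant $L_0$ to be fixed, call an oriented segment $[x,\xi]$ *$a$-admissible* if

$$\int_{[x,\xi]}|y-x|^{\kappa-1}f(y)^\kappa\,d\mathcal H^1(y)\le(L_0a)^\kappa\quad\text{for }\kappa=1\text{ and }\kappa=q.$$

This condition is closed in $(x,\xi)$ and passes to $[x,y]$ for $y\in[x,\xi]$.

**Lemma 3.2.** *One can fix $L_0=L_0(N,p)$ such that the following hold.*

(i) *Let $u(x,r),u(x',r)\le a$, and let $B'\subset B(x,r)\cap B(x',r)$ be a ball of radius at least $r/4$. The set $G(x,x')$ of all $\xi\in B'$ for which $[x,\xi]$ and $[x',\xi]$ are $a$-admissible has measure at least $|B'|/2$.*

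(ii) *If $[x,y]$ is $a$-admissible, $r>0$ and $0<c\le1$, then*
$$u(y,r)\le u(x,r)+L_0a,\qquad u(y,c|x-y|)\le Cc^{1/q'}a.$$

*Proof.* (i) Write lemma 3.1(ii) in polar coordinates and apply Chebyshev's inequality. For large $L_0$, at most a fraction $4^{-N-1}$ of the radii of $B(x,r)$ fail to be admissible. They occupy at most a quarter of $B'$. The same holds for $x'$.

(ii) The first bound follows from lemma 3.1(i). Put $t=|x-y|$. For $s\le t$, integration over the last piece of length $s$ of the segment gives $m(y,s)^q\,st^{q-1}/q\le(L_0a)^q$. Thus $m(y,s)\le Ca\,s^{-1/q}t^{-1/q'}$, and we integrate over $(0,ct)$. ∎

### (c) A partition of unity

Put $L=L_0+4$. For a ball $B$ of radius $r$, let

$$Z(B,a)=\{y\in B:u(y,r)\le a\}.$$

These compact sets take the place of Whitney balls. The underlying balls may contain zeros of the obstacle.

**Lemma 3.3.** *There is $\delta=\delta(N,p)>0$ with the following property. Let $f$ be a weight, and let $\alpha\ge0$ be Lipschitz with compact support and $|\nabla\alpha|\le\delta f$. Then there exist balls $B_l$ of radii $r_l$, numbers $a_l>0$ and a locally finite Lipschitz partition of unity $(\psi_l)$ on $\{\alpha>0\}$ such that:*

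(i) *$\psi_l$ vanishes outside $Z(B_l,3a_l)\cap\frac18B_l$;*

(ii) *$|\nabla\psi_l|+r_l^{-1}\le Cf/a_l$ a.e. on $\{\psi_l>0\}$;*

(iii) *the sets $Z_l=Z(8B_l,24L^2a_l)$ satisfy $\sum_l1_{Z_l}\le C$, and $a_l/4\le\alpha\le3a_l$ on $Z_l$.*

*Proof.* Choose $R$ with $|B(0,R)|\ge2|\operatorname{supp}\alpha|$ and put $U=u(\cdot,R)$. Lemma 3.1(iii) gives $\alpha\le C\delta U$, so $U\ge8\alpha$ for small $\delta$. Set $F(x,r)=\int_{\min\{r,R\}}^Rm(x,s)\,ds$. By (3.2),

$$F(y,r+|x-y|)\le F(x,r). \tag{3.3}$$

For $j,n\in\mathbb Z$ and $a=2^j$, consider the compact set

$$E_{jn}=\{a/2\le\alpha\le2a\}\cap\{|U-na|\le a\}.$$

If it is non-empty, then $n\ge3$. For $x\in E_{jn}$, define $\rho(x)\in(0,R)$ by $F(x,\rho(x))=(n-2)a$. By (3.3), $\rho$ is $1$-Lipschitz on $E_{jn}$. Also,

$$a\le u(x,\rho(x))\le3a,\qquad\text{and hence}\qquad\rho(x)\ge a/f(x). \tag{3.4}$$

The $5r$-covering lemma gives finitely many balls $B_l=B(x_l,r_l)$, with $x_l\in E_{jn}$ and $r_l=\rho(x_l)/16$, such that the $\frac1{80}B_l$ are disjoint and the $\frac1{16}B_l$ cover $E_{jn}$. If two of the balls $8B_l$ meet, their radii differ by a factor of at most $3$. These balls therefore have bounded overlap. Choose Lipschitz functions $0\le\zeta_l\le1$, supported in $\frac18B_l$, with $|\nabla\zeta_l|\le C/r_l$ and $\sum_l\zeta_l=1$ on $E_{jn}$.

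Let $\chi_j$ be the piecewise affine hat function with nodes $2^{j-1},2^j,2^{j+1}$. Put $a_l=a$ and

$$\psi_l=\chi_j(\alpha)\,(1-|U/a-n|)^+\,\zeta_l.$$

Collecting these functions over all $j,n$ gives a partition of unity on $\{\alpha>0\}$. It is locally finite because $U$ is bounded. On $\{\psi_l>0\}$, we have $15r_l\le\rho\le17r_l$. Thus (3.4) and $|\nabla U|\le f$ imply (i) and (ii).

Let $y\in Z_l$. Comparing $\alpha(y)$ and $\alpha(x_l)$ with the mean over $8B_l$ by lemma 3.1(iii), we find

$$|\alpha(y)-\alpha(x_l)|\le C\delta\big(u(y,16r_l)+u(x_l,8r_l)\big)\le C\delta a\le a/4$$

for small $\delta$. This proves the bounds on $\alpha$ and leaves at most four values of $j$ for a given $y$. By (3.3),

$$(n-2)a\le F(x_l,8r_l)\le U(y)\le u(y,24r_l)+F(x_l,16r_l)\le(72L^2+n-2)a.$$

Hence only boundedly many $n$ occur for each $j$. For fixed $j,n$, the balls $8B_l$ have bounded overlap, and (iii) follows. ∎

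## 4. The divergence equation under a pointwise bound

Let $f$ be a weight and $B=B(x_0,\rho)$. We call $g$ an *$a$-source in $B$* if $|g|\le f$, $\int g=0$, and $g$ vanishes outside $Z(B,a)\cap\frac18B$. We first solve $\operatorname{div}z=g$ exactly by a measurable field, and then approximately by a Sobolev field.

### (a) Local measurable solutions

Write $\|g\|_{KR}=\sup\{\int g\phi:\operatorname{Lip}\phi\le1\}$. Let $t_a(y)\in[0,\infty]$ be the supremum of the lengths of all $a$-admissible segments $[x,y]$.

**Lemma 4.1.** *For an $a$-source $g$ in $B$, there is a field $z$ with $\operatorname{div}z=g$ and $|z|\le Ca\,1_{Z(B,La)}$. For every $\sigma>0$, it satisfies*

$$|z(y)|\le Cu\big(y,\min\{\sigma,t_a(y)\}\big)+C\sigma^{-N}\|g\|_{KR}\quad\text{a.e.} \tag{4.1}$$

*Proof.* By the Kantorovich–Rubinstein theorem [17, ch. 1], there is a positive measure $\mu$ with marginals $g^+dx$ and $g^-dx$ such that $\int|x-x'|\,d\mu=\|g\|_{KR}$.

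For a pair $x\ne x'$ in its support, apply lemma 3.2(i) with $r=|x-x'|\le\rho/4$ and $B'=B((x+x')/2,r/2)$. With $G=G(x,x')$, define a field $z_{x,x'}$ by

$$\int z_{x,x'}\cdot\Phi=\frac1{|G|}\int_G\int_0^1(\xi-x)\cdot\Phi(x+s(\xi-x))\,ds\,d\xi.$$

Its divergence is $\delta_x-1_G/|G|$. It vanishes at $y$ unless $|x-y|\le r$ and $[x,y]$ is $a$-admissible. A change of variables gives

$$|z_{x,x'}(y)|\le Cr^{1-N}\int_{|x-y|/r}^\infty s^{-N}ds\le C|x-y|^{1-N}.$$

The field $z=\int(z_{x,x'}-z_{x',x})\,d\mu$ has divergence $g$. It vanishes outside $Z(B,La)$ by lemma 3.2(ii).

By lemma 3.1(ii), starting points within distance $\sigma$ of $y$ contribute at most the first term of (4.1). Any other contribution comes from a pair with $|x-x'|>\sigma$. These pairs have mass at most $\|g\|_{KR}/\sigma$, which gives the second term. For $\sigma=\rho$, there are no such pairs, so $|z|\le Cu(\cdot,\rho)\le Ca$ on $Z(B,La)$. ∎

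### (b) Local approximate Sobolev solutions

In the next lemma, it is essential that the amplitude and the support do not depend on $\varepsilon$.

**Lemma 4.2.** *Let $g$ be an $a$-source in $B$, let $Z=Z(B,La)$ and let $\varepsilon>0$. There is $w\in(W^{1,p})^N$ with*

$$|w|\le Ca\,1_Z,\qquad|g-\operatorname{div}w|\le\varepsilon f\,1_Z,\qquad\|\nabla w\|_p\le C_\varepsilon\|f\|_{L^p(Z)}.$$

*Proof.* Assume $g\ne0$. We shall choose $\lambda\ge1$ in terms of $\varepsilon$, and then $c\in(0,1/8]$ in terms of $\lambda$.

*Step 1: an exact solution near admissible segments.* Apply lemma 3.2(i) with $r=\rho$ and $B'=B(x_0+\rho e_1/2,\rho/4)$. Set

$$\pi(x,\xi)=\frac1{\|g^+\|_1}\int\big(g^+(x)g^-(x')-g^-(x)g^+(x')\big)\frac{1_{G(x,x')}(\xi)}{|G(x,x')|}\,dx'.$$

Then $\int\pi\,d\xi=g(x)$, $\int\pi\,dx=0$ and $|\pi|\le C\rho^{-N}|g(x)|$. Moreover, $\pi(x,\xi)=0$ unless $[x,\xi]$ is $a$-admissible and $\rho/8\le|x-\xi|\le7\rho/8$. Let $\pi_c$ be the convolution of $\pi$ with $\omega_{c\rho}$ in $\xi$, and put

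$$w_t(y)=\frac{\rho^N}{t^{N+1}}\int(y-x)\,\pi_c\Big(x,x+\frac\rho t(y-x)\Big)dx,\qquad W=\int_0^\rho w_t\,dt.$$

For $0<t\le\rho$, the field $w_t$ is smooth and supported in $B$. Only points with $|x-y|\le t$ contribute to it, so

$$|w_t(y)|+ct\,|\nabla w_t(y)|\le C\operatorname{av}_{B(y,t)}|g|\le Cm(y,t). \tag{4.2}$$

We have $W=\int_{B'}\mathcal B_\xi[\pi(\cdot,\xi)]\,d\xi$, where

$$\mathcal B_\xi h(y)=\int h(x)(y-x)\int_1^\infty\omega_{c\rho}\big(x+s(y-x)-\xi\big)s^{N-1}ds\,dx$$

is Bogovskiĭ's operator. It maps $h\in L^p(B)$ of mean zero to a field in $W_0^{1,p}(\operatorname{int}B)^N$ with divergence $h$ and $\|\nabla\mathcal B_\xi h\|_p\le C_c\|h\|_p$ [7, lemma III.3.1]. Consequently,

$$\operatorname{div}W=g,\qquad\|\nabla W\|_p\le C_c\|g\|_p. \tag{4.3}$$

*Step 2: separation of scales.* We claim that, for small $c$,

$$w_t(y)\ne0\quad\Longrightarrow\quad u(y,\rho)\le u(y,ct/\lambda)+(L_0+2)a. \tag{4.4}$$

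If $w_t(y)\neq0$, there is an $a$-admissible segment $[x,y']$ with $x\in Z(B,a)$, $|y-y'|\le ct$ and $|x-y'|\ge t/8$. By (3.2) and lemma 3.2(ii),

$$\int_{ct}^\rho m(y,s)\,ds\le u(y',\rho)\le(L_0+1)a.$$

Lemma 3.1(ii) and (3.2) give $m(y,ct/\lambda)\le C\lambda^Nm(y,2ct)\le C\lambda^Nm(y',ct)$. Using lemma 3.2(ii) again,

$$\int_{ct/\lambda}^{ct}m(y,s)\,ds\le C\lambda^Nu(y',ct)\le C\lambda^Nc^{1/q'}a.$$

We fix $c$ so that the right-hand side is at most $a$. This proves (4.4).

*Step 3: a different cut-off for each component.* With $V_i$ from lemma 3.1(iv), define

$$\theta_t^i=\min\big\{1,\,(V_i(\cdot,ct/\lambda)/a-1)^+\big\},\qquad b_i=\int_0^\rho\theta_t^i\,(w_t)_i\,dt,\qquad w=W-b.$$

If $u(y,\rho)>La$, then (4.4) shows that, for each $t$, either $w_t(y)=0$ or all $\theta_t^i(y)$ equal $1$. Thus $w$ vanishes outside $Z$. On $Z$, (4.2) gives $|w|\le Cu(\cdot,\rho)\le Ca$.

If $\theta_t^i(y)\ne0$, the upper bound on $V_i$ gives

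$$\frac1{ct}\le C\lambda^{-1/q'}\frac{f(y)}a.$$

Since $f$ is bounded, $\theta_t^i$ vanishes for small $t$, and $b$ is Lipschitz. Combining this inequality with (4.2) and the bound on $\partial_iV_i$, we obtain a.e. on $Z$

$$|\partial_ib_i|\le\int_0^\rho\big(|\partial_i\theta_t^i|\,|w_t|+\theta_t^i|\nabla w_t|\big)dt\le C\lambda^{-1/q'}\frac fa\,u(\cdot,\rho)\le C\lambda^{-1/q'}f.$$

In the same way, $|\nabla b|\le C\lambda^{1/q}f$ a.e. on $Z$. Now $g-\operatorname{div}w=\operatorname{div}b$, and both $g$ and $\nabla w$ vanish a.e. outside $Z$. A large $\lambda$, together with (4.3), gives the assertion. ∎

### (c) Domination up to a constant

**Proposition 4.3.** *Under the assumptions of theorem 2.1, there is $w\in(W^{1,p})^N$ with $\operatorname{div}w=\operatorname{div}z$, $|w|\le C\alpha$ and $\|\nabla w\|_p\le C(\|\nabla\alpha\|_p+\|\operatorname{div}z\|_p)$.*

*Proof.* By equivalence of norms, we may assume $|z|\le\alpha$. By lemma A.1 and weak compactness, we may also assume that $\alpha\not\equiv0$ and $z$ are smooth with compact support. Put $f=\mathcal R(|\nabla\alpha|/\delta+|\operatorname{div}z|)$, take the partition of lemma 3.3, and let

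$$\mathcal Z=\{d\in(L^p)^N:|d|\le\alpha,\ |\operatorname{div}d|\le f\}.$$

Let $d\in\mathcal Z$. By lemma 3.3, $g_l=\operatorname{div}(\psi_ld)$ is a fixed multiple of a $3a_l$-source in $B_l$, and $\sum_lg_l=\operatorname{div}d$. Lemma 4.2 gives fields $w_l$ with

$$|w_l|\le C\alpha\,1_{Z_l},\qquad\|\nabla w_l\|_p\le C_\varepsilon\|f\|_{L^p(Z_l)}.$$

The error $g_l-\operatorname{div}w_l$ has mean zero, is bounded by $C\varepsilon f$ and vanishes outside $Z(B_l,3La_l)$. It is thus $C\varepsilon$ times a $24La_l$-source in $8B_l$. By lemma 4.1, it equals $\operatorname{div}d_l$ with $|d_l|\le C\varepsilon\alpha\,1_{Z_l}$.

The sets $Z_l$ have bounded overlap. Hence $\tilde w=\sum_lw_l$ converges in $(W^{1,p})^N$, and $\tilde d=2\sum_ld_l$ lies in $\mathcal Z$ once $\varepsilon=\varepsilon(N,p)$ is small. We have shown that

$$\operatorname{div}d=\operatorname{div}\tilde w+\tfrac12\operatorname{div}\tilde d,\qquad|\tilde w|\le C\alpha,\qquad\|\nabla\tilde w\|_p\le C\|f\|_p,\qquad\tilde d\in\mathcal Z.$$

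Start with $d=z$ and repeat the construction with $\tilde d$. If $\tilde w_0,\tilde w_1,\dots$ are the resulting fields, then $w=\sum_k2^{-k}\tilde w_k$ has the required properties. ∎

### (d) The sharp bound

To remove the constant, we mollify $z$ on each set of a partition. This nearly preserves feasibility, but a single partition leaves a correction of order $\alpha$. We therefore average over $J$ partitions and show that, at every point, the sum of all $J$ corrections is still of order $\alpha$.

For use in §5, we also record how the solution compares with a given Sobolev field. Let $M$ denote the centred Hardy–Littlewood maximal operator.

**Proposition 4.4.** *Let $\alpha,z,\varepsilon$ be as in theorem 2.1 and let $v\in(W^{1,p})^N$. Put*

$$f=\mathcal R\big(|\nabla\alpha|+|\nabla v|+|\operatorname{div}z|\big),\qquad D=M|z-v|.$$

*There is $w\in(W^{1,p})^N$ with $\operatorname{div}w=\operatorname{div}z$, $|w|_\circ\le(1+\varepsilon)\alpha$ and*

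$$|w-v|\le\varepsilon\alpha+CD,\qquad\|\nabla w\|_p\le C\|f\|_p+C_\varepsilon\big\|f\min\{1,D/\alpha\}\big\|_{L^p(\{\alpha>0\})}. \tag{4.5}$$

Theorem 2.1 follows by taking $v=0$.

*Proof.* First let $\alpha\not\equiv0$, $z$ and $v$ be smooth with compact support. Then $f$ is a weight, and $u$ denotes its potential. We shall choose a large integer $J$ with $2^{-J}\le\delta$, then $c=c(J)\in(0,1]$, and finally $\kappa=c^N/J$.

*Step 1: local mollification.* For $J<k\le2J$, apply lemma 3.3 to $\alpha$ and the weight $2^kf$, whose potential is $2^ku$. We suppress the dependence of the partition on $k$. Set

$$\hat z_l=\min\{1,3a_l/\alpha\}\,z,\qquad\tau_l=\kappa^2r_l,\qquad\bar z_l=\omega_{\tau_l}*\hat z_l,\qquad w^k=\sum_l\psi_l\bar z_l.$$

Then $\hat z_l=z$ on $Z_l$, $|\hat z_l|_\circ\le\min\{\alpha,3a_l\}$ and $|\operatorname{div}\hat z_l|\le Cf$. By lemma 3.1(ii), also $|\operatorname{div}\bar z_l|\le Cf$.

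Let $\psi_l(y)>0$. Then

$$u(y,\tau_l)\le\min\{C2^{-k}\alpha(y),\ \tau_lf(y)\}. \tag{4.6}$$

Lemma 3.1(iii) gives $|\bar z_l(y)|_\circ\le\alpha(y)+Cu(y,\tau_l)$. Since $|\hat z_l-z|_\circ\le(\alpha-3a_l)^+\le|\alpha-\alpha(y)|$, it also gives

$$|\bar z_l(y)-v(y)|+\tau_l|\nabla\bar z_l(y)|\le C\operatorname{av}_{B(y,\tau_l)}|\hat z_l-v(y)|\le CD(y)+Cu(y,\tau_l).$$

On $\{\alpha>0\}$, we have $\nabla w^k=\sum_l\big((\bar z_l-v)\otimes\nabla\psi_l+\psi_l\nabla\bar z_l\big)$. With (4.6) and lemma 3.3(ii), this yields

$$|\nabla w^k|\le Cf+C2^k\kappa^{-2}fD/\alpha.$$

The simpler bound $|\bar z_l|+\tau_l|\nabla\bar z_l|\le Ca_l$ yields $|\nabla w^k|\le C2^k\kappa^{-2}f$. Since $|w^k|\le C\alpha$, each $w^k$ is therefore Lipschitz on $\mathbb R^N$.

The average $w'=J^{-1}\sum_{k=J+1}^{2J}w^k$ satisfies

$$\begin{gathered}|w'|_\circ\le(1+C2^{-J})\alpha,\qquad|w'-v|\le C2^{-J}\alpha+CD,\\ |\nabla w'|\le\big(Cf+C4^J\kappa^{-2}f\min\{1,D/\alpha\}\big)1_{\{\alpha>0\}}.\end{gathered} \tag{4.7}$$

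Here we used that $w'=z=0$, and hence $|w'-v|\le D$, on $\{\alpha=0\}$.

*Step 2: the errors have small transport cost.* For fixed $k$, we have $\operatorname{div}(z-w^k)=\sum_lg_l$, where

$$g_l=\operatorname{div}\big(\psi_l(\hat z_l-\bar z_l)\big).$$

This is a fixed multiple of a $3a_l$-source in $B_l$ for the weight $2^kf$. Apply lemma 3.1(ii) and (3.2) at a point where $\psi_l>0$. This gives $\int_{\frac18B_l}2^kf\le Ca_lr_l^{N-1}$, and hence

$$\|g_l\|_1\le Ca_lr_l^{N-1},\qquad\|\nabla\psi_l\|_1\le Cr_l^{N-1}.$$

For a $1$-Lipschitz function $\phi$, put $\tilde\phi=\omega_{\kappa r_l}*\phi$ and $\Psi=\psi_l\nabla\tilde\phi$. Then $\|\nabla\Psi\|_1\le Cr_l^{N-1}/\kappa$, and

$$\int g_l\phi=\int g_l(\phi-\tilde\phi)-\int\hat z_l\cdot(\Psi-\omega_{\tau_l}*\Psi)\le\kappa r_l\|g_l\|_1+Ca_l\tau_l\|\nabla\Psi\|_1.$$

Thus $\|g_l\|_{KR}\le C\kappa a_lr_l^N$.

*Step 3: summing the corrections.* For $\alpha(y)>0$, define

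$$T(y)=\sup\{t>0:u(y,ct)\le4^{-J}\alpha(y)\}\in(0,\infty].$$

This number does not depend on $k$ or $l$. Suppose that $y\in Z_l$ and that $[x,y]$ is $3a_l$-admissible for $2^kf$. Lemma 3.2(ii) gives $u(y,c|x-y|)\le Cc^{1/q'}\alpha(y)$. We fix $c$ with $Cc^{1/q'}\le4^{-J}$, so that $|x-y|\le T(y)$.

Lemma 4.1 with $\sigma=cr_l$ now provides fields $z_{kl}$, vanishing outside $Z_l$, with $\operatorname{div}z_{kl}=g_l$ and

$$|z_{kl}(y)|\le C2^ku\big(y,\min\{cr_l,T(y)\}\big)+C\alpha(y)/J. \tag{4.8}$$

Fix $y$. For each $k$, at most $C$ indices $l$ satisfy $y\in Z_l$, so the second terms in (4.8) sum to at most $C\alpha(y)$. For the first terms, we distinguish two kinds of pairs $(k,l)$ with $y\in Z_l$.

- If $r_l\le T(y)$, the term is at most $C2^k4^{-J}\alpha(y)$. Since $k\le2J$, these terms sum to at most $C\alpha(y)$.
- If $r_l>T(y)$, the term is at most $C2^ku(y,T(y))$. These bounds are geometric in $k$, so their sum is at most $C$ times the largest one that occurs. That one is controlled by $2^ku(y,T(y))\le2^ku(y,r_l)\le C\alpha(y)$, because $y\in Z_l$.

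Therefore $z'=J^{-1}\sum_{k,l}z_{kl}$ satisfies $|z'|\le C\alpha/J$ and $\operatorname{div}z'=\operatorname{div}(z-w')$. Proposition 4.3, with obstacle $C\alpha/J$, gives $w''$ such that

$$\operatorname{div}w''=\operatorname{div}(z-w'),\qquad|w''|\le C\alpha/J,\qquad\|\nabla w''\|_p\le C(\|f\|_p+\|\nabla w'\|_p).$$

By (4.7), $w=w'+w''$ has all the asserted properties when $J=J(\varepsilon)$ is large.

*Step 4: general data.* Take $\alpha_\nu,z_\nu$ from lemma A.1, and smooth compactly supported $v_\nu\to v$ in $(W^{1,p})^N$. The associated $f_\nu$ and $D_\nu$ converge to $f$ and $D$ in $L^p$. Along a subsequence, the last assertion of lemma A.1 ensures that

$$\min\{1,D_\nu/\alpha_\nu\}1_{\{\alpha_\nu>0\}}\to\min\{1,D/\alpha\}1_{\{\alpha>0\}}\quad\text{a.e.}$$

Hence the bounds in (4.5) converge. The solutions are bounded in $(W^{1,p})^N$, so a subsequence converges weakly and a.e. Its limit is the required field. ∎

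## 5. Density results for solenoidal fields

### (a) Approximation in Lebesgue spaces

Let $v$ be as in theorem 2.3, let $0\le\Gamma\in W^{1,p}$, and put

$$\beta_n=\big(|v|_\circ-(1+\Gamma)/n\big)^+. \tag{5.1}$$

Then $\beta_n$ increases to $|v|_\circ$ and converges to it in $W^{1,p}$.

**Lemma 5.1.** *There are solenoidal fields $z_n\in(L^p)^N$ with $|z_n|_\circ\le\beta_n$ and $z_n\to v$ in $(L^p)^N$.*

*Proof.* The sets $\mathcal C_n=\{z:\operatorname{div}z=0,\ |z|_\circ\le\beta_n\}$ are convex and increasing. By separation, it suffices to show that

$$\int h\cdot v\le s_*:=\sup_n\sup_{z\in\mathcal C_n}\int h\cdot z\quad\text{for every }h\in(L^{p'})^N.$$

The set $\{|z|_\circ\le\beta_n\}$ is convex and weakly compact. The minimax theorem [18] therefore allows us to exchange the supremum over this set and the infimum over $P\in C_c^\infty$ in $\int(h-\nabla P)\cdot z$. We obtain $P_n\in C_c^\infty$ with

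$$\int\beta_n|h-\nabla P_n|_*\le s_*+1/n. \tag{5.2}$$

*Step 1: most values of $P_n$ lie in a set of bounded length.* Fix $\eta>0$. Choose $j$, $\kappa>0$ and a bounded measurable set $E\subset\{\beta_j\ge2\kappa\}$ with $|\{v\ne0\}\setminus E|\le\eta$. By (5.2) and the assumption of finite measure, the functions

$$H_n=(|\nabla\beta_j|+\beta_j|\nabla P_n|)/\kappa,\qquad n\ge j,$$

are bounded in $L^1$, say by $H$.

Fix $\xi\in\mathbb R^N$. For a.e. $x\in E$ with $|\xi|\int_0^1H_n(x+t\xi)\,dt\le1$, absolute continuity on lines gives $\beta_j\ge\kappa$ a.e. on $[x,x+\xi]$. It follows that $|P_n(x+\xi)-P_n(x)|\le1$. By Chebyshev's inequality,

$$|\{x\in E:|P_n(x+\xi)-P_n(x)|>1\}|\le H|\xi|.$$

Cover $E$ by finitely many disjoint cubes $Q$ of side $r$. Integrating over $|\xi|\le\sqrt Nr$, we obtain

$$\sum_Q\frac1{|Q|}\int_Q|\{x\in E\cap Q:|P_n(y)-P_n(x)|>1\}|\,dy\le CHr.$$

Fix $r$ with $CHr\le\eta$. In each cube, choose $y_Q$ at which the integrand does not exceed its mean. Put $I_n=\bigcup_Q[P_n(y_Q)-1,P_n(y_Q)+1]$. Then $|I_n|\le\Lambda$ with $\Lambda$ independent of $n$, and

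$$|\{v\ne0\}\cap\{P_n\notin I_n\}|\le2\eta. \tag{5.3}$$

*Step 2: truncation of $P_n$.* Put $\tilde v_n=\beta_nv/\max\{|v|_\circ,1/n\}$, so that $|\tilde v_n|_\circ=\beta_n$. This is a Sobolev field. Since $v$ is solenoidal,

$$\operatorname{div}\tilde v_n=1_{\{\beta_n>0\}}\frac v{|v|_\circ}\cdot\Big(\nabla\beta_n-\frac{\beta_n}{|v|_\circ}\nabla|v|_\circ\Big).$$

This tends to zero in $L^p$, and hence in $L^1$ because $\{v\ne0\}$ has finite measure.

The Lipschitz function $\tilde P_n=\int_0^{P_n}1_{I_n}(t)\,dt$ has compact support, is bounded by $\Lambda$, and has gradient $1_{\{P_n\in I_n\}}\nabla P_n$. By (5.2),

$$\int_{\{P_n\in I_n\}}h\cdot\tilde v_n\le s_*+\frac1n+\int\nabla\tilde P_n\cdot\tilde v_n\le s_*+\frac1n+\Lambda\|\operatorname{div}\tilde v_n\|_1.$$

Since $\tilde v_n\to v$ in $(L^p)^N$ and $|\tilde v_n|\le|v|$, (5.3) gives

$$\int h\cdot v\le s_*+\sup_{|E'|\le2\eta}\int_{E'}|h|\,|v|.$$

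Let $\eta\to0$. ∎

### (b) Approximation in Sobolev spaces

*Proof of theorem 2.3.* We must show that the distance from $v$ to the set of solenoidal Sobolev fields satisfying (2.1) tends to zero. It suffices to do so along a further subsequence of any given subsequence. After relabelling, we may thus assume $\|\gamma_n\|_{W^{1,p}}\le2^{-n}$ and $\eta_n\le1/n$.

With $\Gamma=\sum_nn\gamma_n$, the function $\beta_n$ in (5.1) is at most the right-hand side of (2.1). The sets

$$\mathcal K_n=\{w\in(W^{1,p})^N:\operatorname{div}w=0,\ |w|_\circ\le\beta_n\}$$

are convex and increasing. By Mazur's theorem, it is enough to show that $v$ lies in the weak closure of their union.

Fix $\varepsilon\in(0,1)$. Apply proposition 4.4 to $\beta_n$, the fields $z_n$ of lemma 5.1, and $v$. We obtain $w_n$ with $w_n/(1+\varepsilon)\in\mathcal K_n$. The associated functions $f_n$ converge in $L^p$ to a limit of norm at most $C\|\nabla v\|_p$, and $D_n\to0$ in $L^p$. The functions $\min\{1,D_n/\beta_n\}1_{\{\beta_n>0\}}$ vanish outside $\{v\ne0\}$ and tend to zero in measure. Hence (4.5) gives

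$$\limsup_n\|w_n-v\|_p\le C\varepsilon\|v\|_p,\qquad\limsup_n\|\nabla w_n\|_p\le C\|\nabla v\|_p,$$

with $C$ independent of $\varepsilon$. A diagonal sequence with $\varepsilon\to0$ gives elements of $\bigcup_n\mathcal K_n$ that converge weakly to $v$. ∎

### (c) Smooth feasible fields

For an open set $\Omega$, a measurable $\alpha:\Omega\to[0,+\infty]$ and a space $X$ of fields on $\Omega$, we follow [1] and write

$$K(X)=\{w\in X:|w|_\circ\le\alpha\text{ a.e. in }\Omega\}.$$

**Theorem 5.2.** *Let $\Omega\subset\mathbb R^N$ be an open set of finite measure, and take closures in $W_0^{1,p}(\Omega)^N$.*

(i) *For every measurable $\alpha:\Omega\to[0,+\infty]$,*
$$\overline{K(C_c^\infty(\Omega)^N)\cap S}=\overline{K(C_c^\infty(\Omega)^N)}\cap S.$$

(ii) *If $\alpha:\Omega\to[0,+\infty]$ is continuous and $\Omega_+=\{\alpha>0\}$, then*
$$\overline{K(C_c^\infty(\Omega_+)^N)\cap S}=K(W_0^{1,p}(\Omega)^N)\cap S.$$

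*Proof.* In both cases, the left-hand side is contained in the right-hand side. Let $v$ belong to the right-hand side. Choose $\varphi_n\in C_c^\infty(\Omega)^N$ converging to $v$, feasible in case (i). Put $h_n=|\varphi_n|_\circ$ in case (i), and $h_n=\min\{\alpha,|\varphi_n|_\circ\}$ in case (ii). Then $h_n\in C_c(\Omega)$ and $h_n\le\alpha$ a.e.

By (2.2), there are solenoidal $v_n\to v$ with $|v_n|_\circ\le(h_n-2/n)^+$. For small $s$, uniform continuity gives $|\omega_s*v_n|_\circ\le(h_n-1/n)^+$. These fields are smooth, solenoidal, feasible and compactly supported in $\{h_n>0\}$. They converge to $v_n$ as $s\to0$. ∎

Part (i) transfers every theorem on the density of $K(C_c^\infty(\Omega)^N)$ in $K(W_0^{1,p}(\Omega)^N)$ to incompressible fields. This includes the results for discontinuous obstacles in [1, corollary 4.3(ii) and theorem 4.7]. By part (ii), restricting the test fields to $\Omega_+$, as in [5], loses nothing in stationary problems.

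## 6. Applications

### (a) Mosco convergence

Recall that $K_n$ Mosco converges to $K$ if weak limits of subsequences of elements $w_n\in K_n$ lie in $K$, and every element of $K$ is a strong limit of elements of $K_n$ [19].

**Corollary 6.1.** *Let $\Omega_n,\Omega\subset\mathbb R^N$ be open with $|\Omega|<\infty$, and let $\alpha_n,\alpha$ be measurable with values in $[0,+\infty]$. Put*

$$K_n=\{w\in W_0^{1,p}(\Omega_n)^N:|w|_\circ\le\alpha_n\},\qquad K=\{w\in W_0^{1,p}(\Omega)^N:|w|_\circ\le\alpha\}.$$

*If $K_n$ Mosco converges to $K$ in $(W^{1,p})^N$, then $K_n\cap S$ Mosco converges to $K\cap S$.*

*Proof.* Weak limits of solenoidal fields are solenoidal. For $v\in K\cap S$, take $\varphi_n\in K_n$ converging to $v$. By (2.2), there are solenoidal $v_n\to v$ with $|v_n|_\circ\le|\varphi_n|_\circ$. This inequality gives both the pointwise bound and the boundary condition, so $v_n\in K_n$. ∎

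### (b) Fenchel duality

It is suggested in [1, §7] that density may serve as a constraint qualification. For incompressible flow with a finite continuous velocity bound, no other qualification is needed.

**Corollary 6.2.** *Let $\Omega$ be open with $|\Omega|<\infty$, let $\alpha:\Omega\to[0,\infty)$ be continuous, and put $K=K(W_0^{1,p}(\Omega)^N)$. For every $\ell\in W^{-1,p'}(\Omega)^N$,*

$$\sup_{v\in K\cap S}\langle\ell,v\rangle=\min\Big\{\int_{\Omega_+}\alpha\,d|\mu|_*:\ \ell=\mu+\nabla P\text{ in }\mathcal D'(\Omega_+)^N\Big\}.$$

*Here $\mu$ ranges over the locally finite $\mathbb R^N$-valued Radon measures on $\Omega_+$, $P$ ranges over $\mathcal D'(\Omega_+)$, and $\min\emptyset=+\infty$.*

*Proof.* By theorem 5.2(ii), the supremum $s$ may be taken over feasible solenoidal fields in $C_c^\infty(\Omega_+)^N$. This proves the inequality '$\le$'.

Suppose $s<\infty$. Then $|\langle\ell,\varphi\rangle|\le s\sup(|\varphi|_\circ/\alpha)$ for all solenoidal $\varphi\in C_c^\infty(\Omega_+)^N$. The Hahn–Banach and Riesz theorems give a measure $\mu$ that agrees with $\ell$ on these fields and satisfies $\int\alpha\,d|\mu|_*\le s$. By de Rham's theorem, a distribution that annihilates all solenoidal test fields is a gradient [20, ch. I, proposition 1.1]. Apply this to $\ell-\mu$. ∎

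## 7. Conclusion

For $1<p<\infty$ and an obstacle in $W^{1,p}(\mathbb R^N)$, measurable and Sobolev fields produce the same $L^p$ divergences, up to an arbitrarily small relative change of the obstacle. On open sets of finite measure with zero boundary values, incompressibility places no additional requirement on the obstacle or on the boundary, either for density or for Mosco convergence.

The construction is nonlinear, and we have not determined the optimal growth of $C_\varepsilon$ as $\varepsilon\to0$. Symmetric stress fields, as they occur in plasticity, are not covered, since transport along segments does not preserve symmetry. Density in the space–time spaces of evolutionary problems is also not addressed here.

## Appendix A. Reduction to smooth data

**Lemma A.1.** *Let $\alpha,z$ be as in theorem 2.1. There are smooth compactly supported $\alpha_\nu,z_\nu$ with $|z_\nu|_\circ\le\alpha_\nu$ such that $\alpha_\nu\to\alpha$ in $W^{1,p}$, $z_\nu\to z$ and $\operatorname{div}z_\nu\to\operatorname{div}z$ in $L^p$, and $|\{\alpha_\nu>0\}\cap\{\alpha=0\}|\to0$.*

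*Proof.* Multiplying $\alpha$ and $z$ by the same cut-off at a large radius, we may assume that both have compact support. Let $0\le\chi\le1$ be smooth, with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. With $\alpha_s=\omega_s*\alpha$ and $z_s=\omega_s*z$, consider

$$\chi(\alpha_s/\eta)\,\alpha_s\qquad\text{and}\qquad\chi(\alpha_s/\eta)\,z_s.$$

These satisfy the pointwise inequality. Fix $\eta>0$ and let $s\to0$. The coefficients $\eta^{-1}\chi'(\alpha_s/\eta)\alpha_s$ and $\eta^{-1}\chi'(\alpha_s/\eta)z_s$ are bounded and converge a.e. Hence the pair converges in the stated norms to $\chi(\alpha/\eta)(\alpha,z)$. Also, $|\{\alpha_s>\eta\}\cap\{\alpha=0\}|\to0$.

Now let $\eta\to0$. The terms containing $\chi'$ are bounded by $C|\nabla\alpha|1_{\{\eta\le\alpha\le2\eta\}}$ and tend to zero in $L^p$. Thus $\chi(\alpha/\eta)\alpha\to\alpha$ in $W^{1,p}$ and $\chi(\alpha/\eta)z\to z$ in $L^p$. The divergences of the latter fields converge in $L^p$, necessarily to $\operatorname{div}z$. A diagonal sequence completes the proof. ∎
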